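# The Asymptotic Price of an Unknown Covariance in Decoding Dense Signals from Gaussian 1-Bit Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit compressive sensing (1-bit CS) one observes $y=\eta\odot\mathrm{sign}(\Psi x^*+\epsilon)$, where $\Psi\in\mathbb R^{m\times n}$ has Gaussian rows with covariance $\Sigma$, $\epsilon$ is Gaussian noise and $\eta$ flips signs independently. Huang, Jiao, Lu and Zhu showed that least squares reaches precision $\delta$ from $\widetilde{\mathcal O}(n/\delta^2)$ samples without knowing $\Sigma$. We determine how far any decoder can improve on this. We fix the noise level, a flip probability below $1/2$, and a precision $\delta\in(0,1)$ measured in the $\Sigma$-norm up to scale. We assume no sparsity and let $m/n\to\alpha$. For each bound $K\in[1,\infty]$ on the condition number of $\Sigma$, we find an explicit threshold $\alpha_K(\delta)$. Below it every decoder fails, with probability tending to one, on a family of rank-one perturbations of the identity. Above it a bounded number of least squares or ridge solves succeeds uniformly. The formula gives $\alpha_\infty(\delta)=\alpha_1(\delta)+\delta^2$. Thus an unknown covariance costs $(\delta^2+o(1))n$ extra measurements in the worst case.

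## 1. Introduction

In 1-bit CS only the sign of each linear measurement is kept [4]. Huang, Jiao, Lu and Zhu [11] proved that ordinary least squares decodes such measurements, despite noise and sign flips, when the sampling vectors are Gaussian with an unknown covariance. The sharp information-theoretic benchmarks for this problem assume that the covariance is known. A gap between least squares and these benchmarks therefore has two possible causes: the decoder may be wasteful, or the problem may be harder. This paper computes the share of each.

### 1.1. Previous work

Error rates up to constants or logarithms are known for many binary models; see [12, 17] and, recently, [7]. The consistency of least squares goes back to Brillinger [5]. Its exact asymptotic error for isotropic designs follows from [21].

Two sharp benchmarks exist when $m/n\to\alpha$. For $\Sigma=I_n$, Barbier, Krzakala, Macris, Miolane and Zdeborová [2] proved the formula for the Bayes-optimal error that had been predicted in statistical physics [15]. Taheri, Pedarsani and Thrampoulidis [20] bounded the error of unregularized convex empirical risk minimizers from below, and matched their bound for several links. For general covariance, particular families of estimators are analyzed in [3, 22]. To our knowledge, the optimal error over all decoders was not known when $\Sigma$ is unknown.

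### 1.2. 1-bit CS setting

We use the model of [11]:
$$y=\eta\odot\mathrm{sign}(\Psi x^*+\epsilon),\qquad \|x^*\|_\Sigma:=(x^{*t}\Sigma x^*)^{1/2}=1. \tag{1.1}$$
The rows $\psi_i$ of $\Psi$ are $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The $\epsilon_i$ are $\mathcal N(0,\sigma^2)$, and the $\eta_i$ are signs with $\mathbb P[\eta_i=1]=q$. All of these are independent.

Throughout, $\sigma\ge0$, $q\in(1/2,1]$ and $\delta\in(0,1)$ are fixed, while $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. The case $q<1/2$ reduces to this one by negating $y$. Put
$$\beta=2q-1,\qquad c=\beta\sqrt{\frac{2}{\pi(1+\sigma^2)}} .$$

A *decoder* is any, possibly randomized, function of $(\Psi,y)$ with values in $\mathbb R^n$. The error of its output and the parameter class are
$$\mathrm{err}(x)=\min_{a\ge0}\|ax-x^*\|_\Sigma,\qquad \Theta_K=\{(\Sigma,x^*):\ \kappa(\Sigma)\le K,\ \|x^*\|_\Sigma=1\},$$
where $\kappa(\Sigma)$ is the condition number. The error is invariant under linear changes of coordinates. Hence $K=1$ is equivalent to a known covariance, and $K=\infty$ imposes no restriction.

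### 1.3. Contributions

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $b\in(0,1]$ and $k>0$ put
$$f_{b,k}(w)=1+b\,(2\Phi(kw)-1),\qquad J_{b,k}=\mathbb E\,\frac{f_{b,k}'(G)^2}{f_{b,k}(G)} .$$
For $\gamma>0$ put
$$k(\gamma)=\sqrt{\frac{\gamma}{1+\sigma^2(1+\gamma)}},\qquad \tau(\gamma)=\frac{\gamma}{1+\gamma}\Big(\frac{\gamma}{J_{\beta,k(\gamma)}}-1\Big). \tag{1.2}$$
With $\gamma_\delta=\delta^{-2}-1$ and $\tau_\delta=\tau(\gamma_\delta)$, define
$$\alpha_K(\delta)=1+\tau_\delta-\frac{\big(1-(K-1)\tau_\delta\big)_+^2}{1+K^2\gamma_\delta+(K-1)^2\tau_\delta},\qquad \alpha_\infty(\delta)=1+\tau_\delta. \tag{1.3}$$
In the setting of Section 1.2, Theorems 2.3 and 3.1 show that for every $K\in[1,\infty]$,
$$\sup_{\hat x}\ \inf_{\Theta_K}\ \mathbb P[\mathrm{err}(\hat x)\le\delta]\ \longrightarrow\ \begin{cases}0,&\alpha<\alpha_K(\delta),\\ 1,&\alpha>\alpha_K(\delta).\end{cases} \tag{1.4}$$

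(1) The lower bound comes from an explicit example, in which the variance of the sampling vectors is reduced along the signal.

> *An unknown covariance costs $(\delta^2+o(1))n$ measurements. The whole cost is already incurred at condition number $\alpha_\infty/(\alpha_\infty-1)$.*

(2) The threshold is attained by repeated least squares or ridge fits, each to a modified response vector.

> *A polynomial-time decoder is asymptotically minimax. Its iterations use none of $\Sigma$, $\sigma$ and $q$.*

(3) We compare the threshold with that of ordinary least squares.

> *For unrestricted $\Sigma$, least squares is optimal to first order as $m/n\downarrow1$, but it is strictly suboptimal at every fixed precision.*

### 1.4. Notation and organization

Limits of random quantities are in probability. For vectors in $\mathbb R^m$, $r\approx r'$ means $\|r-r'\|_2/\sqrt m\to0$, and $\langle r,r'\rangle$ denotes the deterministic limit of $r^tr'/m$. Scalar functions act on vectors entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the operator norm.

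Section 2 gives the lower bound and Section 3 the decoder. Section 4 makes comparisons and Section 5 concludes. All proofs are in the appendices.

## 2. A lower bound for all decoders

We first absorb the signs into the sampling vectors. Let $Z$ have rows $z_i=y_i\psi_i$, and let $u=Zx^*$. Let $f=f_{\beta,1/\sigma}$, read as $1+\beta\,\mathrm{sign}$ when $\sigma=0$. Let $T$ be independent of $G$ with density $\varphi f$.

**Lemma 2.1.** *The vector $y$ is uniform on $\{\pm1\}^m$ and independent of $Z$. Moreover $z_i=u_i\Sigma x^*+z_i^\perp$, where the $u_i$ are iid copies of $T$ and the $z_i^\perp$ are iid $\mathcal N(0,\Sigma-\Sigma x^*x^{*t}\Sigma)$, independent of $u$. Also $\mathbb ET=c$ and $\mathbb ET^2=1$.*

The function $\tau$ describes the estimation of $T$ in Gaussian noise. Define
$$F_{b,k}(w)=\frac{f_{b,k}'(w)}{f_{b,k}(w)}+J_{b,k}\,w. \tag{2.1}$$

**Lemma 2.2.** *Let $\gamma>0$, $\rho=\sqrt{\gamma/(1+\gamma)}$, $k=k(\gamma)$, $\tau=\tau(\gamma)$ and $W=\rho T+\sqrt{1-\rho^2}\,G$.*

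*(a) $W$ has density $\varphi f_{\beta,k}$, and*
$$M(\gamma):=\mathbb E\,(T-\mathbb E[T|W])^2=\frac{\tau}{\gamma+(1+\gamma)\tau}.$$

*(b) The function $\tau$ is positive, continuous and strictly increasing. It satisfies $\tau(\gamma)/\gamma<c^{-2}-1$, with equality in the limit $\gamma\to0$.*

*(c) The function $F=(\rho/J_{\beta,k})F_{\beta,k}$ satisfies $\mathbb E[TF(W)]=1$, $\mathbb E[GF(W)]=0$ and $\mathbb EF(W)^2=1+\tau/\gamma$.*

*Proof.* Both lemmas are proved in Appendix A. ∎

For $v\in(0,1]$ and a unit vector $\bar x$, consider
$$\Sigma=I_n-(1-v)\bar x\bar x^t,\qquad x^*=\bar x/\sqrt v. \tag{2.2}$$
This pair lies in $\Theta_{1/v}$. With $\tau=\tau(\gamma)$, set
$$A_v(\gamma)=\frac{\gamma+(1+\gamma)\tau}{\gamma+v^2+(1-v)^2\tau}=1+\tau-\frac{(v-(1-v)\tau)^2}{\gamma+v^2+(1-v)^2\tau}. \tag{2.3}$$

**Theorem 2.3.** *In the setting of Section 1.2, fix $v\in(0,1]$ and draw $\bar x$ in (2.2) uniformly from the sphere. If $\alpha<A_v(\gamma_\delta)$, then $\mathbb P[\mathrm{err}(\hat x)\le\delta]\to0$ for every sequence of decoders, even ones that know $v$, $\sigma$ and $q$.*

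*Proof.* See Appendix C. ∎

The choice $v=\max\{1/K,\ \tau_\delta/(1+\tau_\delta)\}$ gives $A_v(\gamma_\delta)=\alpha_K(\delta)$. This proves the first half of (1.4).

**Remark 2.1.** Lowering $v$ weakens the signal direction relative to the others, but it also makes $\bar x$ easier to find from $\Psi$ alone. By (2.3), the hardest value is $v=1-1/\alpha_\infty$. At the threshold, the least favorable covariance is therefore $I_n-\frac nm\bar x\bar x^t$.

**Remark 2.2.** The lower bound also holds for the Euclidean error used in [11]. Indeed $\Sigma\preceq I_n$ in (2.2), so $\|\hat x-x^*\|_2\ge\mathrm{err}(\hat x)$.

## 3. Iterated least squares

### 3.1. The algorithm

Each step fits a response vector, removes from every fitted value the influence of its own response, and denoises the result. The design follows orthogonal and vector approximate message passing [13, 18].

**Algorithm 1.** Input: $\Psi$, $y$, a ridge parameter $\lambda\ge0$ and an integer $N$.

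Set $B=(Z^tZ+m\lambda I_n)^{-1}Z^t$, $\bar s=\mathrm{tr}(ZB)/m$ and $g^0=\mathbf 1$. For $j=0,\dots,N$:

1. Compute $x^j=Bg^j$.
2. Let $w^j$ be the positive multiple of $Zx^j-\bar sg^j$ with norm $\sqrt m$. Give $x^j$ the score $\mathbf 1^tw^j/m$.
3. Find $b,k>0$ such that
$$\frac1m\sum_i w_i^j=\frac{2bk}{\sqrt{2\pi(1+k^2)}},\qquad \frac1m\sum_i w_i^j e^{-(w_i^j)^2/2}=\frac{bk}{\sqrt{2\pi(2+k^2)}}. \tag{3.1}$$
Stop if there is no solution. Otherwise replace $b$ by $\min\{b,1\}$.
4. Set $g^{j+1}=F_{b,k}(w^j)$.

For $\lambda=0$ and $m>n$, the first iterate $x^0=(\Psi^t\Psi)^{-1}\Psi^ty$ is the decoder $x_{\rm ls}$ of [11].

### 3.2. Parameter selection and error bound

Let $\hat x_0$ be the iterate with the highest score in the run with $\lambda=0$. Let $\hat x_+$ be the iterate with the highest score over all runs with
$$\lambda=\frac{i}{i'}\cdot\frac{\|\Psi\|_F^2}{mn},\qquad i,i'\in\{1,\dots,N\}.$$

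**Theorem 3.1.** *In the setting of Section 1.2, the following hold for every fixed $N\ge N_0(\alpha,\delta,K,\sigma,q)$.*

*(a) If $\alpha>\alpha_\infty(\delta)$, then $\inf_{\Theta_\infty}\mathbb P[\mathrm{err}(\hat x_0)\le\delta]\to1$.*

*(b) If $\alpha_K(\delta)<\alpha\le\alpha_\infty(\delta)$, then $\inf_{\Theta_K}\mathbb P[\mathrm{err}(\hat x_+)\le\delta]\to1$.*

*Proof.* See Appendix D. ∎

This proves the second half of (1.4).

**Remark 3.1.** The class $\Theta_K$ allows every spectrum of condition number at most $K$, and every alignment of $x^*$ with the eigenvectors. The two theorems show that this whole class is asymptotically no harder than the rank-one family (2.2).

## 4. Comparisons

### 4.1. Ordinary least squares

**Corollary 4.1.** *In the setting of Section 1.2, let $\alpha_{\rm ls}(\delta)=1+(c^{-2}-1)\gamma_\delta$.*

*(a) For $\alpha>1$ and any $\Sigma$, $\mathbb P[\mathrm{err}(x_{\rm ls})\le\delta]$ tends to $0$ if $\alpha<\alpha_{\rm ls}(\delta)$ and to $1$ if $\alpha>\alpha_{\rm ls}(\delta)$.*

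*(b) We have $\alpha_1(\delta)+\delta^2=\alpha_\infty(\delta)<\alpha_{\rm ls}(\delta)$. As $\delta\to1$, $(\alpha_\infty-1)/(\alpha_{\rm ls}-1)\to1$.*

*(c) As $\delta\to0$,*
$$\alpha_\infty(\delta)\sim\frac{1}{J_{\beta,1/\sigma}\,\delta^2}\quad\text{if }\sigma>0,\qquad \alpha_\infty(\delta)\sim\frac{\sqrt{2\pi}}{\delta\int_{\mathbb R}h}\quad\text{if }\sigma=0,$$
*where*
$$h(w)=\frac{4\beta^2\varphi(w)^2}{1-\beta^2(2\Phi(w)-1)^2}. \tag{4.1}$$

*Proof.* See Appendix E. ∎

For $\sigma=0$ and $q=1$, numerical quadrature gives the following approximate thresholds for $m/n$.

| $\delta^2$ | optimal, $\Sigma$ known | optimal, $\Sigma$ unknown | least squares |
|---|---|---|---|
| $1/2$ | 1.04 | 1.54 | 1.57 |
| $1/10$ | 4.0 | 4.1 | 6.1 |

In the first row, almost all of the apparent loss of least squares is forced by the unknown covariance. In the second row, almost all of it can be removed.

Since $\alpha_\infty(\delta)>1$ for every $\delta<1$, the assumption $m>n$ in the dense result of [11] is also essential. If $\alpha\le1$ and $\Sigma$ is unrestricted, no decoder guarantees any fixed error below $1$.

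### 4.2. Related works

The endpoint $\alpha_1$ is the known-covariance threshold of [2]. Its appearance in (1.4) is not new.

The function $\alpha_\infty$ appears in [20] with a different meaning. The Fisher information of $T+G/\sqrt\gamma$ is $\gamma(1+J_{\beta,k(\gamma)})/(1+\gamma)$. Substituting this into [20, Theorem 3.1] turns the equation there into $\alpha=1+\tau(\gamma)$. In [20] the equation limits only unregularized convex risk minimization. Theorem 2.3 shows that it limits every decoder once $\Sigma$ is unknown, and Theorem 3.1(a) attains it for all $\sigma$ and $q$.

This does not follow from the Hunt–Stein theorem, because the group of linear changes of coordinates is not amenable. We know of no earlier form of the threshold for intermediate $K$.

For unquantized linear regression, minimax properties of least squares and of isotropic ridge regression are proved in [14, 9]. Priors that tie the covariance to the regression vector have been used to prove rate lower bounds, for example in [6].

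Our lower bound relies on the overlap theorem of [2]. That theorem requires a design independent of the signal, which (2.2) is not, and we bridge the difference by rejection sampling. Densities with one hidden direction were analyzed by the replica method in [19], and their relation to single-index models is also used in [8].

## 5. Conclusions

For dense signals, Gaussian sampling and proportional dimensions, (1.3) gives the number of 1-bit measurements needed under each bound on the condition number. It separates the part of the error of least squares that an unknown covariance forces from the part that iteration removes.

The results are asymptotic and do not cover the boundary $\alpha=\alpha_K(\delta)$. We have not treated sparse signals or non-Gaussian sampling vectors.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* For $e=\pm1$ we have $\mathbb P[y_i=e\,|\,\psi_i]=f(e\psi_i^tx^*)/2$. The $\mathcal N(0,\Sigma)$ density $\varphi_\Sigma$ is even, so $(y_i,z_i)$ has density $\frac12\varphi_\Sigma(z)f(z^tx^*)$. The factor $f$ changes only the law of $z^tx^*$, which gives the decomposition. Since $f-1$ is odd, $\mathbb ET^2=1$. Gaussian integration by parts gives $\mathbb ET=c$. ∎

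*Proof of Lemma 2.2.* Write $J=J_{\beta,k}$ and $\chi=f_{\beta,k}'/f_{\beta,k}$.

(a) The law of $(T,W)$ is the standard bivariate normal law with correlation $\rho$, reweighted by $f(T)$. Hence $W$ has density
$$\varphi(w)\,\mathbb Ef(\rho w+\sqrt{1-\rho^2}\,G)=\varphi(w)f_{\beta,k}(w).$$
Differentiating the Gaussian kernel in this formula gives
$$\mathbb E[T|W]=\rho W+\frac{1-\rho^2}{\rho}\,\chi(W). \tag{A.1}$$
We have $\mathbb EW^2=1$ and $\mathbb E\chi(W)^2=J$. Also $\mathbb E[W\chi(W)]=0$, because $f_{\beta,k}'$ is even. Therefore
$$M=1-\rho^2-\frac{(1-\rho^2)^2}{\rho^2}J=\frac{\gamma-J}{\gamma(1+\gamma)}.$$
By (1.2), $\gamma+(1+\gamma)\tau=\gamma^2/J$, and the formula for $M$ follows.

(b) Averaging the integrand of $J$ over $\pm G$ gives $J=k^2\,\mathbb Eh(kG)$, with $h$ as in (4.1). Thus
$$\tau(\gamma)=\frac{\gamma}{1+\gamma}\Big(\frac{1+\sigma^2(1+\gamma)}{\mathbb Eh(k(\gamma)G)}-1\Big). \tag{A.2}$$
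The Mills ratio $R(w)=(1-\Phi(w))/\varphi(w)=\int_0^\infty e^{-wx-x^2/2}dx$ is log-convex, and
$$\frac{4\beta^2}{h(w)}=\frac{1-\beta^2}{\varphi(w)^2}+4\beta^2R(w)R(-w).$$
So $1/h$ is even and convex. Hence $h$ is nonincreasing in $|w|$, and $h\le h(0)=2\beta^2/\pi<1$.

Since $k(\gamma)$ increases, the bracket in (A.2) is positive and nondecreasing. Thus $\tau$ is positive, continuous and strictly increasing. Formula (A.2) also gives $\tau/\gamma\to c^{-2}-1$ as $\gamma\to0$.

The function $\chi$ is positive and tends to $0$ at $+\infty$, so (A.1) is not affine. Hence $M$ is strictly below the error $(\gamma+(1-c^2)^{-1})^{-1}$ of the best affine estimator. As $1/M=1+\gamma+\gamma/\tau$, this says that $\tau/\gamma<c^{-2}-1$.

(c) Here $F(W)=\rho(W+\chi(W)/J)$. By (A.1) and the moments in (a),
$$\mathbb E[TF]=1,\qquad \mathbb E[WF]=\rho,\qquad \mathbb EF^2=\rho^2(1+1/J)=1+\tau/\gamma.$$
Finally $\sqrt{1-\rho^2}\,\mathbb E[GF]=\mathbb E[WF]-\rho\,\mathbb E[TF]=0$. ∎

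## Appendix B. Preliminaries

The first lemma is the overlap theorem of [2, Theorem 2 and equations (3)–(7)]. We specialize it to a standard Gaussian prior and a binary output, and carry out the inner minimization in their formula.

**Lemma B.1.** *Let $\Pi:\mathbb R\to[0,1]$ be piecewise continuous. Let $X,V_1,\dots,V_{m'}$ be iid $\mathcal N(0,I_n)$. Given these, let $Y_i\in\{0,1\}$ be independent with means $\Pi(V_i^tX/\sqrt n)$. Write $\Pi_Q(w)=\mathbb E\,\Pi(\sqrt Q\,w+\sqrt{1-Q}\,G)$, and let $H$ be the binary entropy in nats. For almost every $r>0$, the function*
$$Q\mapsto\tfrac12\big(Q+\log(1-Q)\big)-r\,\mathbb EH(\Pi_Q(G)) \tag{B.1}$$
*has a unique maximizer $Q^*\in[0,1)$. For such $r$, if $m'/n\to r$ and $X'$ is a posterior sample given $(V_i,Y_i)_{i\le m'}$, then $|X^tX'|/n\to Q^*$.*

Next, suppose that the spectrum of $\Sigma$ lies in $[1/K,1]$ with $K<\infty$. Suppose that its empirical spectral measure converges to $\mu$, and that its spectral measure at the unit vector $\Sigma^{1/2}x^*$ converges to $\nu$. For $\lambda>0$, define $\theta>0$, $\Delta\in(0,1)$ and a random variable $d$ by
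$$\frac\lambda\theta+\frac1\alpha\int\frac{s\,\mu(ds)}{s+\theta}=1,\qquad \Delta=\frac1\alpha\int\frac{s^2\mu(ds)}{(s+\theta)^2},\qquad d=\frac{s}{s+\theta}\ \text{ with }s\sim\nu. \tag{B.2}$$
The following standard limits are in [1, Propositions 1 and 3].

**Lemma B.2.** *Under these assumptions, let $\hat\Sigma=\Psi^t\Psi/m$ and $\hat D=\hat\Sigma(\hat\Sigma+\lambda I_n)^{-1}$. Then*
$$\frac{\mathrm{tr}\hat D}m\to1-\frac\lambda\theta,\qquad x^{*t}\hat Dx^*\to\int\frac{\nu(ds)}{s+\theta},\qquad x^{*t}\Sigma\hat Dx^*\to\mathbb Ed,$$
$$\|\hat Dx^*-x^*\|_\Sigma^2\to\frac{\mathbb E(1-d)^2}{1-\Delta},\qquad \frac1m\mathrm{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda I_n)^{-2}\big]\to\frac{\Delta}{1-\Delta}.$$

The last lemma is the usual conditioning step for Haar matrices, as in [18].

**Lemma B.3.** *Suppose that, given a $\sigma$-field $\mathcal F$, the matrix $O$ is Haar distributed among the orthogonal matrices with $Op_l=p_l'$. Here $(p_l,p_l')$ is a list of $\mathcal F$-measurable pairs, of fixed length, with $\langle p_l,p_{l'}\rangle=1_{l=l'}$. Let $r$ be $\mathcal F$-measurable, and suppose that $\langle r,r\rangle$ and $c_l=\langle r,p_l\rangle$ exist. Put $c_*=(\langle r,r\rangle-\sum_lc_l^2)^{1/2}$. Then*
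$$Or\approx\sum_lc_lp_l'+c_*\xi,$$
*where $\xi\sim\mathcal N(0,I_m)$ is independent of $\mathcal F$, on an enlarged probability space.*

*If $c_*>0$, let $p=(r-\sum_lc_lp_l)/c_*$ and $p'=Op$. Then $p'\approx\xi$, and the hypotheses remain true after adding $(p,p')$ to the list and $(p',\xi)$ to $\mathcal F$. The same statements hold for $O^t$, with the two entries of each pair exchanged.*

*Proof.* If $c_*=0$, then $r\approx\sum_l c_lp_l$ and the claim is immediate. Otherwise the projection of $p$ on the span of the $p_l$ is $\approx0$. The image of the remainder is conditionally uniform on a sphere of radius $(1+o_{\mathbb P}(1))\sqrt m$ in the orthogonal complement of the $p_l'$.

Represent this image as the rescaled projection of a standard Gaussian vector $\xi$, whose remaining randomness is drawn independently of $O$. Then $p'\approx\xi$. Given this image, $O$ is Haar distributed subject to one more constraint. ∎

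## Appendix C. Proof of Theorem 2.3

By Lemma 2.1, under (2.2) the component of $z_i$ along $\bar x$ is distributed as $\sqrt v\,T$. The other components are independent standard normals. So the density of $z_i$ relative to $\mathcal N(0,I_n)$ is $\Lambda(z^t\bar x)$, where
$$\Lambda(s)=v^{-1/2}e^{-(1/v-1)s^2/2}f(s/\sqrt v)\le2/\sqrt v.$$

We may assume that $\hat x$ is a Euclidean unit vector. If $Q=(\hat x^t\bar x)^2$, the squared cotangent of the $\Sigma$-angle between $\hat x$ and $x^*$ is
$$\gamma(Q)=\frac{vQ}{1-Q}.$$
Hence $\mathrm{err}(\hat x)\le\delta$ implies the event $\mathcal E=\{(\hat x^t\bar x)^2\ge Q_\delta\}$, where $\gamma(Q_\delta)=\gamma_\delta$. We show that $\mathbb P[\mathcal E]\to0$.

**Step 1: an isotropic model.** For each integer $l\ge2/\sqrt v$, consider Lemma B.1 with $\Pi=\Lambda/l$ and $r=l\alpha'$. Choose $\alpha'\in(\alpha,A_v(\gamma_\delta))$ outside the countable union of the exceptional null sets.

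Uniformly for $0\le x\le2/\sqrt v$,
$$-lH(x/l)=x\log x-x(1+\log l)+\mathcal O(1/l).$$
Define $\Lambda_Q$ in the same way as $\Pi_Q$, so that $\mathbb E\Lambda_Q(G)=1$. Up to a constant and a uniform error $\mathcal O(1/l)$, the function (B.1) then equals
$$U(Q)=\tfrac12\big(Q+\log(1-Q)\big)+\alpha'\,\mathbb E[\Lambda_Q(G)\log\Lambda_Q(G)].$$

**Step 2: locating the maximizer.** The variable $\sqrt{Qv}\,T+\sqrt{1-Q}\,G$ has density $\varphi\Lambda_Q$. Let $I(\gamma)$ be the mutual information between $T$ and $\sqrt\gamma\,T+G$. Then
$$\mathbb E[\Lambda_Q(G)\log\Lambda_Q(G)]=\tfrac12Q(v-1)-\tfrac12\log(1-Q)-I(\gamma(Q)).$$
We use the identity $I'=M/2$ of [10], together with $d\gamma/dQ=(v+\gamma)^2/v$. At $\gamma=\gamma(Q)$ they give
$$2v\,U'(Q)=-\gamma+\alpha'\big(v^2+\gamma-M(\gamma)(v+\gamma)^2\big)=\gamma\Big(\frac{\alpha'}{A_v(\gamma)}-1\Big),$$
where the last equality follows from Lemma 2.2(a).

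Regard (2.3) as a function of two variables $\gamma$ and $\tau$. Its partial derivatives are $(v-(1-v)\tau)^2$ and $(\gamma+v)^2$, each divided by the square of the denominator. By Lemma 2.2(b), $A_v$ is therefore continuous and strictly increasing.

Since $\alpha'<A_v(\gamma_\delta)$, the function $U$ is strictly decreasing on $[Q_1,1)$ for some $Q_1<Q_\delta$. Fix $l$ so large that the uniform error in Step 1 is below $(U(Q_1)-U(Q_\delta))/2$. Then $Q^*<Q_\delta$.

**Step 3: a bound for every estimator.** Let $\bar X=X/\|X\|_2$ and $\bar X'=X'/\|X'\|_2$. Let $\tilde x$ be any unit vector computed, possibly with extra randomness, from the data $\mathcal D=(V_i,Y_i)_{i\le m'}$. For each integer $p\ge1$, the Cauchy–Schwarz inequality for tensors gives
$$\mathbb E(\tilde x^t\bar X)^{2p}\le\mathbb E\,\big\|\mathbb E[\bar X^{\otimes2p}|\mathcal D]\big\|_2\le\big(\mathbb E(\bar X^t\bar X')^{2p}\big)^{1/2}\to(Q^*)^p.$$
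Apply Markov's inequality, let $n\to\infty$, and then let $p\to\infty$. We obtain
$$\mathbb P[(\tilde x^t\bar X)^2\ge Q_\delta]\to0. \tag{C.1}$$

**Step 4: rejection sampling.** Continue the sequence $(V_i,Y_i)$ indefinitely, and let $z_1,\dots,z_m$ be the first $m$ vectors $V_i$ with $Y_i=1$. Put $\ell=\|X\|_2/\sqrt n$. Given $X$, the $z_i$ are iid, with density proportional to $\Lambda(\ell z^t\bar X)$ relative to $\mathcal N(0,I_n)$. Since $f-1$ is odd,
$$\mathbb E\Lambda(\ell G)=(v+(1-v)\ell^2)^{-1/2},$$
where the expectation is over $G$.

As $\ell\to1$ and $\alpha'>\alpha$, the $z_i$ all occur among the first $m'$ vectors with probability tending to one. Draw independent uniform signs $y_i$, set $\psi_i=y_iz_i$, and run the decoder. Let $\mathbb P_\ell$ be the law of this experiment given $\ell$, with $\bar x=\bar X$.

The direction $\bar X$ is uniform and independent of $\ell$. So, by Lemma 2.1, $\mathbb P_1$ is exactly the law in the theorem. By (C.1), the average of $\mathbb P_\ell[\mathcal E]$ over $\ell$ tends to zero. The event $|\ell-1|\le n^{-1/2}$ has probability bounded away from zero. Hence there are $\ell_n$ in this range with $\mathbb P_{\ell_n}[\mathcal E]\to0$.

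**Step 5: passing from $\ell_n$ to $1$.** The relative entropy of $\mathbb P_1$ with respect to $\mathbb P_\ell$ is $m\,\mathrm{kl}(\ell)$, where
$$\mathrm{kl}(\ell)=\tfrac12(1-v)(\ell^2-1)+\mathbb E\log\frac{f(T)}{f(\ell T)}-\tfrac12\log(v+(1-v)\ell^2).$$
If $\sigma=0$, the middle term vanishes. If $\sigma>0$, then $(\log f)''$ is continuous and bounded. In both cases $\mathrm{kl}$ is $C^2$ near $1$, where it takes its minimum value $0$. So $m\,\mathrm{kl}(\ell_n)=\mathcal O(1)$. The data processing inequality now gives
$$\mathbb P_1[\mathcal E]\le\frac{m\,\mathrm{kl}(\ell_n)+\log2}{\log(1/\mathbb P_{\ell_n}[\mathcal E])}\to0.\qquad∎$$

## Appendix D. Proof of Theorem 3.1

The proof uses three lemmas. The first two hold in either of the following situations.

1. We have $\lambda=0$, $\alpha>1$ and $\Sigma=I_n$. In this case set $d=1$ and $\Delta=1/\alpha$.
2. The assumptions of Lemma B.2 hold, and the ridge parameter is a function of $Z^tZ$ that converges to a constant $\lambda>0$.

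Put $L=(ZB-\bar sI_m)/(1-\bar s)$, so that $\mathrm{tr}L=0$. Put $a=\mathbb Ed$ and, for $\omega>0$,
$$\Gamma(\omega)=\frac{a^2}{\mathrm{Var}(d)+\frac{\Delta}{1-\Delta}\big(\mathbb E(1-d)^2+\omega\big)}. \tag{D.1}$$

The first lemma treats a response with independent noise. It is a form of the consistency of generalized cross-validation; compare [16].

**Lemma D.1.** *We have $\|L\|=\mathcal O_{\mathbb P}(1)$, $\|\Sigma^{1/2}B\|=\mathcal O_{\mathbb P}(m^{-1/2})$, and*
$$\langle u,Lu\rangle=a,\qquad \frac{\|Lu-u\|_2^2}m\to\frac{\mathbb E(1-d)^2}{1-\Delta},\qquad \frac{\mathrm{tr}L^2}m\to\frac{\Delta}{1-\Delta}. \tag{D.2}$$
*Let $r=u+\sqrt\omega\,\xi$, with $\xi\sim\mathcal N(0,I_m)$ independent of $Z$. Then $x^{*t}\Sigma Br$ and $u^tLr/m$ both tend to $a$. Also $\|Br-ax^*\|_\Sigma^2$ and $\|Lr-au\|_2^2/m$ both tend to $a^2/\Gamma(\omega)$.*

*Proof.* Note that $Z^tZ=\Psi^t\Psi$.

In situation 1, $ZB$ is a projection of rank $n$ that fixes $u$, which gives (D.2). Also $Bu=x^*$. Standard Wishart limits give $\|B\|=\mathcal O_{\mathbb P}(m^{-1/2})$ and $\mathrm{tr}(BB^t)\to1/(\alpha-1)=\Delta/(1-\Delta)$.

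In situation 2, first take the ridge parameter equal to $\lambda$. Let $R=(ZZ^t/m+\lambda I_m)^{-1}$, so that $I_m-L=R/(\mathrm{tr}R/m)$. Lemma B.2 gives
$$\frac{\mathrm{tr}R}m\to\frac1\theta,\qquad \frac{u^tRu}m=x^{*t}\hat Dx^*\to\int\frac{\nu(ds)}{s+\theta}.$$
The left sides are convex in $\lambda$, so their derivatives also converge. By (B.2), $d\theta/d\lambda=1/(1-\Delta)$. Hence
$$\frac{\mathrm{tr}R^2}m\to\frac1{\theta^2(1-\Delta)},\qquad \frac{u^tR^2u}m\to\frac1{1-\Delta}\int\frac{\nu(ds)}{(s+\theta)^2}.$$
These four limits give (D.2). The norm bounds follow from $\|R\|\le1/\lambda$ and $\|B\|\le(4m\lambda)^{-1/2}$. Changing the ridge parameter by $o_{\mathbb P}(1)$ changes $L$ and $\sqrt m\,B$ by $o_{\mathbb P}(1)$ in operator norm, so a random parameter is covered too.

Finally, the norm bounds imply that the linear terms in $\xi$ vanish and the quadratic terms concentrate at their traces. The last assertions then follow from (D.2) and, in situation 2, from the last three limits of Lemma B.2. ∎

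The second lemma shows that the responses $g^j$ behave as though their noise were independent of $Z$. Define
$$\omega_0=c^{-2}-1,\qquad \gamma_j=\Gamma(\omega_j),\qquad \omega_{j+1}=\tau(\gamma_j)/\gamma_j,\qquad \rho_j=\sqrt{\gamma_j/(1+\gamma_j)}. \tag{D.3}$$

**Lemma D.2.** *For each fixed $j\le N$, Algorithm 1 reaches step $j$ with probability tending to one. Moreover $\mathrm{err}(x^j)\to(1+\gamma_j)^{-1/2}$, and the score of $x^j$ tends to $c\rho_j$.*

*Proof.* By Lemma 2.1, the law of $Z$ given $u$ is invariant under left multiplication by orthogonal matrices that fix $u$. So we may write $Z=OZ'$. Here $Z'$ has the law of $Z$, $Z'x^*=u$, and given $Z'$ the matrix $O$ is Haar subject to $Ou=u$. With $B'$ and $L'$ computed from $Z'$, we have $B=B'O^t$ and $L=OL'O^t$.

We apply Lemma B.3 repeatedly, starting from the $\sigma$-field of $Z'$ and the single pair $(u,u)$. A pair created when applying $O^t$ is called *backward*, and it has $p_l\approx\xi_l$. A pair created when applying $O$ is called *forward*, and it has $p_l'\approx\zeta_l$. All the $\xi_l$ and $\zeta_l$ are independent standard Gaussian vectors, independent of $Z'$.

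Rescaling $g^j$ by a positive constant affects neither $w^j$ nor $\mathrm{err}(x^j)$. We prove by induction that, after such a rescaling, $g^j\approx\tilde g^j$. Here $\tilde g^j$ is a fixed entrywise function, of at most linear growth, of $u$ and the $\zeta_l$ created so far, and
$$\langle\tilde g^j,u\rangle=1,\qquad \langle\tilde g^j,\tilde g^j\rangle=1+\omega_j,\qquad \langle\tilde g^j,\zeta_l\rangle=0\ \text{ for all these }\zeta_l. \tag{D.4}$$
For $j=0$, take $\tilde g^0=\mathbf 1/c$.

*Applying $O^t$.* Each backward $p_l'$ is a fixed linear combination of $u,\tilde g^0,\dots,\tilde g^{j-1}$. So the limits required by Lemma B.3 exist, by the law of large numbers. By (D.4), the forward pairs have coefficient zero. Therefore
$$O^tg^j\approx r^j:=u+\sqrt{\omega_j}\,\xi,$$
where $\xi$ is a fixed combination of the $\xi_l$ whose coefficients have unit norm. It is standard Gaussian and independent of $Z'$. Since $x^j=B'O^tg^j$, Lemma D.1 gives $\mathrm{err}(x^j)\to(1+\gamma_j)^{-1/2}$.

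*Applying $O$.* Since $\mathrm{tr}L'=0$ and $\|L'\|=\mathcal O_{\mathbb P}(1)$, we have $\langle L'r^j,\xi_l\rangle=0$ for every backward pair. Each forward $p_l$ is a fixed combination of $u,L'r^0,\dots,L'r^{j-1}$, so the other required limits exist by (D.2). Lemmas B.3 and D.1 give
$$Lg^j\approx OL'r^j\approx au+\frac{a}{\sqrt{\gamma_j}}\,\zeta,$$
where $\zeta$ is a fixed combination of the $\zeta_l$ whose coefficients have unit norm. Hence
$$w^j\approx\tilde w^j:=\rho_ju+\sqrt{1-\rho_j^2}\,\zeta,$$
and the score tends to $c\rho_j$.

*Updating the response.* By Lemma 2.2(a), the entries of $\tilde w^j$ are iid with density $\varphi f_{\beta,k(\gamma_j)}$. Integration by parts shows that the right sides of (3.1) are the corresponding moments of $\varphi f_{b,k}$. Their ratio $2\sqrt{(2+k^2)/(1+k^2)}$ is strictly decreasing in $k$. So (3.1) has a solution with probability tending to one, and $(b,k)\to(\beta,k(\gamma_j))$.

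The function $F_{b,k}(w)$ is jointly continuous in $(b,k,w)$. It has linear growth locally uniformly in $(b,k)$, because
$$0\le\frac{f_{b,k}'(w)}{f_{b,k}(w)}\le\frac{k\varphi(kw)}{\Phi(kw)}\le k(1+k|w|).$$
Hence $g^{j+1}\approx F_{\beta,k(\gamma_j)}(\tilde w^j)$. Each $\zeta_l$ is a multiple of $\zeta$ plus a centered Gaussian vector independent of $(u,\zeta)$. Lemma 2.2(c) therefore gives (D.4) for $j+1$. ∎

The third lemma shows that, with a suitable ridge parameter, no spectrum is worse than the rank-one example.

**Lemma D.3.** *Suppose that $\alpha_K(\delta)<\alpha\le\alpha_\infty(\delta)$. For all probability measures $\mu,\nu$ on $[1/K,1]$, there is $\lambda>0$ for which $\Gamma(\tau_\delta/\gamma_\delta)>\gamma_\delta$.*

*Proof.* Write $v=1/K$, $\gamma=\gamma_\delta$ and $\tau=\tau_\delta$. The hypothesis forces $v>(1-v)\tau$. Hence $\alpha_K=A_v(\gamma)$ and $(1-v)\alpha\le(1-v)(1+\tau)<1$. Put
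$$e=\frac{v-(1-v)\tau}{\gamma+v^2+(1-v)^2\tau}>0,\qquad d_2=1-ve=\frac{\gamma+(1-v)\tau}{\gamma+v^2+(1-v)^2\tau}.$$
Then $0<d_2<1$ and $d_2<A_v(\gamma)<\alpha$.

Take $\theta=1/d_2-1$ and $d_1=v/(v+\theta)$. On $[v,1]$ we have $d_1\le s/(s+\theta)\le d_2$. So (B.2) holds with some $\lambda\ge\theta(1-d_2/\alpha)>0$, and $\Delta\le\bar\Delta:=d_2^2/\alpha$. Direct computation gives
$$\frac{d_2}{d_1}=1+(1-v)e,\qquad \frac{d_2(1-d_1)}{d_1}=e,\qquad d_2-d_1=(1-v)d_2(1-d_1). \tag{D.5}$$

By (D.1), the claim is equivalent to
$$\gamma\,\mathrm{Var}(d)+\Delta\big(\gamma(1-a)^2+\tau+a^2\big)<a^2. \tag{D.6}$$
From $(1-v)\alpha<1$, $d_1\le d_2$ and (D.5), we get $d_2-d_1\le\bar\Delta(1-d_1)/d_1$. Since $d\in[d_1,d_2]$ has mean $a$,
$$\begin{aligned}\mathrm{Var}(d)&\le(a-d_1)(d_2-d_1)\\&\le\bar\Delta\,\frac{a-d_1}{d_1}\Big(\frac{a(1-d_1)}{d_1}+1-a\Big)=\bar\Delta\Big(\frac{a^2(1-d_1)^2}{d_1^2}-(1-a)^2\Big).\end{aligned}$$
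Using also $\Delta\le\bar\Delta$ and $a\ge d_1$, the left side of (D.6) is at most
$$a^2\bar\Delta\Big(\frac{\gamma(1-d_1)^2}{d_1^2}+\frac{\tau}{d_1^2}+1\Big)=\frac{a^2}{\alpha}\Big(\gamma e^2+\tau(1+(1-v)e)^2+(1-ve)^2\Big).$$
The last bracket equals
$$1+\tau-2e\,(v-(1-v)\tau)+e^2(\gamma+v^2+(1-v)^2\tau)=A_v(\gamma).$$
Since $A_v(\gamma)<\alpha$, this proves (D.6). ∎

*Proof of Theorem 3.1.* By (D.1), $1/\Gamma(\omega)=C_0+C_1\omega$ with $C_0\ge0$ and $C_1>0$. Suppose that $\Gamma(\tau_\delta/\gamma_\delta)>\gamma_\delta$, that is, $\vartheta:=C_0\gamma_\delta+C_1\tau_\delta<1$. As long as $\gamma_j\le\gamma_\delta$, the monotonicity of $\tau$ gives
$$\gamma_{j+1}=\frac{\gamma_j}{C_0\gamma_j+C_1\tau(\gamma_j)}\ge\frac{\gamma_j}{\vartheta}.$$
So $\gamma_j>\gamma_\delta$ for some $j$.

The limiting score increases with $\gamma_j$. By Lemma D.2, if one of finitely many candidates has $\gamma_j>\gamma_\delta$, the candidate with the highest score has error at most $\delta$ with probability tending to one.

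(a) For $\lambda=0$, the errors and scores are invariant under linear changes of coordinates. We may therefore take $\Sigma=I_n$ and a fixed $x^*$, which also gives uniformity over $\Theta_\infty$. Here $\Gamma(\omega)=(\alpha-1)/\omega$, and the condition above reads $\alpha>1+\tau_\delta$.

(b) The errors and scores are invariant under rescaling, so assume that the spectrum of $\Sigma$ lies in $[1/K,1]$. The numbers $\gamma_j$ in (D.3) depend continuously on $(\mu,\nu,\lambda)$.

By Lemma D.3, each pair $(\mu,\nu)$ has a rational $\ell>0$ and an index $j$ such that $\gamma_j>\gamma_\delta$ at $\lambda=\ell\int s\,\mu(ds)$. The same $\ell$ and $j$ work in a weak neighborhood of $(\mu,\nu)$. The set of all pairs is compact, so finitely many choices of $(\ell,j)$ suffice. Choose $N_0$ so that they are all among the candidates.

Now take any sequence in $\Theta_K$. Every subsequence has a further subsequence along which both spectral measures converge, to $\mu$ and $\nu$ say. Along it $\|\Psi\|_F^2/(mn)\to\int s\,\mu(ds)$, so each run is in situation 2. Hence the success probability tends to one along every sequence in $\Theta_K$, which is the uniform statement. ∎

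## Appendix E. Proof of Corollary 4.1

(a) By invariance, take $\Sigma=I_n$. Lemma D.2 with $j=0$ gives $\mathrm{err}(x_{\rm ls})\to(1+\gamma_0)^{-1/2}$, where $\gamma_0=(\alpha-1)/(c^{-2}-1)$. The sign of $\gamma_0-\gamma_\delta$ is that of $\alpha-\alpha_{\rm ls}$.

(b) By (1.3), $\alpha_\infty-\alpha_1=1/(1+\gamma_\delta)=\delta^2$. The other claims follow from Lemma 2.2(b).

(c) If $\sigma>0$, then $k(\gamma)\to1/\sigma$ as $\gamma\to\infty$, and the claim follows from (1.2). If $\sigma=0$, then $k=\sqrt\gamma$. The function $h$ is integrable, since $h\le\varphi^2/(\Phi(1-\Phi))$. Hence
$$k\,\mathbb Eh(kG)=\int h(w)\varphi(w/k)\,dw\to\frac1{\sqrt{2\pi}}\int h,$$
and the claim follows from (A.2). ∎
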